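# Coercive Self-Concordant Barriers Have Long Central Paths for the Linear Monotone Complementarity Problem.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-quadratic barrier gives every linear monotone complementarity problem a central path, but the cost of following this path grows with the size $d$ of a solution. We ask how far another barrier can reduce that cost. Fix any self-concordant function on $\mathbb{R}^n_{++}$, separable or not, whose central path exists for all solvable problems. We prove that one doubling of the path parameter has worst-case Hessian length at least $(2^{n-1}-o(1))\log d$ as $d\to\infty$. The log-linear barrier attains this bound within a factor $n$. We also show that no short-step method following the path of such a barrier, chosen independently of the data, has an iteration bound of the form $\mathrm{poly}(n)\log(d/\epsilon)$.

## 1 Introduction.

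The subject of this work is the choice of a barrier for the Linear Monotone Complementarity Problem (LMCP). With the logarithmic barrier, $O(\sqrt n)$ short steps double the parameter of the central path. That path, however, does not exist for every solvable problem.

Sicre and Svaiter [15] removed this defect with the log-quadratic barrier $\frac{\nu}{2}\|x-\bar x\|^2-\sum_i\log x_i$ of Auslender, Teboulle, and Ben-Tiba [3]. Their estimate for one doubling is $O(\sqrt n+\nu^{1/2}d)$ steps, where $d$ bounds the distance from $\bar x$ to the solution set. They regarded this dependence on $d$ as the main drawback of pure path following, and made it additive by moving $\bar x$ with extragradient steps (see also [9]). The dependence disappears if $d$ is known and $\nu$ is chosen accordingly, and it can also be avoided by homogenizing the problem [16]. This leaves open whether one better barrier could combine an always defined path with the usual complexity $\mathrm{poly}(n)\log(d/\epsilon)$.

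We show that, for self-concordant barriers and short steps, it cannot. We measure paths by their length in the Hessian metric, which bounds the number of short steps from below [12]. For every barrier whose path exists for all solvable problems, the worst-case length of one doubling is at least $(2^{n-1}-o(1))\log d$ (Theorem 5.2). Lengths of this order must be traversed to reach accuracy $d^{-7}$ on normalized problems with symmetric positive definite matrices (Theorem 5.3). The barrier $\sum_i(x_i-\log x_i)$ needs at most $(n2^{n-1}+o(1))\log d$ (Theorem 6.1). These statements concern $d\to\infty$ with $n$ and the barrier fixed.

The closest lower bounds we know are those against strong polynomiality, due to Allamigeon, Benchimol, Gaubert, and Joswig [1], Allamigeon, Gaubert, and Vandame [2], and Zong, Lee, and Yue [17]. They concern barriers with a finite parameter $\vartheta$, so they are consistent with the estimate $O(\sqrt\vartheta\log(1/\epsilon))$. Our barriers have no finite parameter, and our exponential factor multiplies the logarithm. Upper bounds for path following without a finite parameter were given by Dvurechensky and Nesterov [6].

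The factor $2^{n-1}$ comes from Murty's example for pivoting methods [10], of which Fathi [7] gave a symmetric version. Our contribution is to show that every nondegenerate convex function either contains this example, after affine rescaling and passage to limits, or already bends often enough along a line or in a plane. The argument is related to Klee's characterization of polyhedra by their sections [8] and to Benzécri's rescaling of convex bodies [4].

The text is arranged in the following way. Section 2 defines the barriers and the cost of a path. Section 3 introduces chains of convex functions, and Section 4 proves that long chains always exist. Section 5 derives the lower bounds. Section 6 gives the upper bound and an explicit example for separable barriers. The Appendix proves that the paths exist.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for its unit ball, $e$ for the vector of ones, $e_1$ for the first unit vector, and $X$ for $\mathrm{diag}(x)$. The indicator $I_P$ is $0$ on $P$ and $+\infty$ elsewhere, and $t^{\pm}=\max\{\pm t,0\}$. Logarithms are natural.

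## 2 Central Paths of Coercive Barriers.

In this section we define the paths under study and relate their length to an inner product.

Given a positive semi-definite $M\in\mathbb{R}^{n\times n}$, not necessarily symmetric, and $b\in\mathbb{R}^n$, the LMCP asks for $x$ with
$$x\ge0,\qquad F(x):=Mx+b\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1}$$
Following [15], we call $x\ge0$ an *$\epsilon$-solution* if $\|F(x)-y\|\le\epsilon$ and $\langle x,y\rangle\le\epsilon$ for some $y\ge0$.

A *barrier* is a convex $C^3$ function $h:\mathbb{R}^n_{++}\to\mathbb{R}$ that tends to $+\infty$ at every boundary point and is self-concordant:
$$|D^3h(x)[u,u,u]|\le2\|u\|_x^3,\qquad\|u\|_x=\langle\nabla^2h(x)u,u\rangle^{1/2}.$$
We extend $h$ by $+\infty$, denote the dual norm by $\|\cdot\|_x^*$, and put
$$E(x,z)=\langle\nabla h(z)-\nabla h(x),z-x\rangle .$$
The following facts are in [11, Section 4.1]. The Hessian is positive definite and, with $r=\|z-x\|_x$,
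$$|D^3h(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2,\tag{2}$$
$$E(x,z)\ge r^2/(1+r)\ge r-1,\tag{3}$$
$$h(z)\ge h(x)+\langle\nabla h(x),z-x\rangle+r-\log(1+r).\tag{4}$$
Moreover, $r<1$ implies $z>0$ and $\|u\|_z\le\|u\|_x/(1-r)$.

The *central path* of $h$ maps $\lambda>0$ to the solution $x(\lambda)$ of
$$\lambda F(x)+\nabla h(x)=0.\tag{5}$$
Where it exists it is unique and continuously differentiable, because $\lambda M+\nabla^2h(x)$ is positive definite. We call $h$ *coercive* if it attains its minimum. By (4), there are then $c,C>0$ with
$$h(x)\ge c\|x\|-C\quad\text{for all }x.\tag{6}$$
The next result, proved in the Appendix, identifies the barriers that interest us.

**Proposition 2.1.** *The central path of $h$ exists for every solvable LMCP and every $\lambda>0$ if and only if $h$ is coercive.*

The *length* of a piecewise $C^1$ curve $\gamma$ is $\int\|\dot\gamma\|_\gamma$, and $\rho(x,z)$ is the infimum of the lengths of curves from $x$ to $z$. For a coercive barrier define
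$$\Lambda_h(d)=\sup\ \text{length of }x([\lambda,2\lambda]),$$
over all $\lambda>0$ and all LMCPs having a solution of norm at most $d$.

Algorithms follow the path only approximately. For $\beta\in(0,1)$, a *$\beta$-trajectory* is a piecewise $C^1$ curve $\gamma:[0,1]\to\mathbb{R}^n_{++}$ together with a continuous function $\lambda(s)\ge0$ such that
$$\lambda(0)=0,\qquad\|\lambda(s)F(\gamma(s))+\nabla h(\gamma(s))\|^*_{\gamma(s)}\le\beta\quad\text{for all }s.\tag{7}$$
For the log-quadratic barrier, the norm in (7) is at most the error measure of [15]. A *short-step method* is one whose polygon of iterates is a $\beta$-trajectory and whose steps satisfy $\|x^{k+1}-x^k\|_{x^k}\le\alpha$, for fixed $\alpha,\beta<1$. Each step then has length at most $-\log(1-\alpha)$. No assumption is made on how the steps are computed.

The following lemma lets us bound lengths using gradients alone.

**Lemma 2.2.** *For distinct $x,z>0$ we have $\log(E(x,z)/4)\le\rho(x,z)\le E(x,z)^{1/2}$.*

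*Proof.* We have $E(x,z)=\int_0^1\|z-x\|^2_{x+s(z-x)}\,ds$, so the upper bound follows from the Cauchy–Schwarz inequality.

Let $\gamma$ join $x$ to $z$, parametrized by arc length on $[-\ell/2,\ell/2]$. By (2), the derivative of $\log\|v\|_{\gamma(s)}$ lies in $[-1,1]$ for each $v\ne0$. Hence the norms at $\gamma(s)$ and $\gamma(0)$ agree within the factor $\exp|s|$. Integrating $\dot\gamma$ gives $\|z-x\|_{\gamma(0)}\le2\exp(\ell/2)$. Therefore
$$E(x,z)=\int\langle\nabla^2h(\gamma)\dot\gamma,z-x\rangle\,ds\le\int\|z-x\|_{\gamma(s)}\,ds\le4\exp(\ell).\qquad\square$$

## 3 Chains of Convex Functions.

In this section we define a count that makes sense for nonsmooth limits of barriers. Convex functions are assumed closed and proper unless their domain is given as an open set.

We write $f_k\to f$ for epi-convergence: $\liminf f_k(x^k)\ge f(x)$ for every sequence $x^k\to x$, and $f_k(x^k)\to f(x)$ for some such sequence. We use two known facts.

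- A sequence of non-negative convex functions that is bounded at some point has a subsequence converging to a convex function [14, Theorems 7.6 and 7.17].
- If $f_k\to f$, every point of the graph of $\partial f$ is a limit of points of the graphs of $\partial f_k$ (Attouch's theorem [14, Theorem 12.35]).

**Lemma 3.1.** *If $f_k\to f$ and $q$ is a strictly convex quadratic, then $\arg\min(q+f_k)\to\arg\min(q+f)$.*

*Proof.* Let $x$ minimize $q+f$. Take $x^k\to x$ and $p^k\in\partial f_k(x^k)$ with $p^k\to-\nabla q(x)$. Then $q+f_k$ has a subgradient at $x^k$ tending to zero. Since these functions are uniformly strongly convex, the distance from $x^k$ to the minimizer tends to zero. $\square$

A *chain of length $N$* for a convex function $f$ consists of a strictly convex quadratic $q$ and numbers $1\le\lambda_0<\dots<\lambda_N\le2$ such that the vectors
$$x^j=\arg\min(\lambda_jq+f),\qquad p^j=-\lambda_j\nabla q(x^j)\in\partial f(x^j)$$
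satisfy
$$\langle x^j-x^{j-1},p^j-p^{j-1}\rangle>0,\qquad j=1,\dots,N.\tag{8}$$
Let $\chi(f)$ be the supremum of these lengths. The next lemma lists the operations that cannot increase $\chi$.

**Lemma 3.2.**

i) *$\chi(f)$ is unchanged by invertible affine substitutions, by positive multiples, and by adding constants.*

ii) *If $f_k\to f$, then every chain for $f$ is a chain for $f_k$ when $k$ is large, and the products in (8) converge.*

iii) *If an affine subspace $V$ meets the interior of $\operatorname{dom}f$, then $\chi(f)\ge\chi(f|_V)$.*

*Proof.* For i), apply the same operation to $q$. Item ii) follows from Lemma 3.1.

For iii), choose coordinates $(u,v)$ with $V=\{v=0\}$, and let $(u^0,0)$ be interior to $\operatorname{dom}f$. As $\eta\downarrow0$, the functions $f(u,\eta^2v)$ epi-converge to $\tilde f(u,v)=f(u,0)$. Indeed, the lower estimate is lower semicontinuity, and the required sequence comes from
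$$f\big((1-\eta)u+\eta u^0,\eta^2v\big)\le(1-\eta)f(u,0)+\eta f(u^0,\eta v).$$
So $\chi(f)\ge\chi(\tilde f)$ by i) and ii). A chain for $f|_V$ with quadratic $q(u)$ gives one for $\tilde f$ with quadratic $q(u)+\|v\|^2$. $\square$

We need a similar notion for a closed convex set $P$. A *sweep of length $N$* consists of a strictly convex quadratic $q$ and real numbers $\tau_0<\dots<\tau_N$ such that the vectors
$$x^j=\arg\min_{x\in P}\big(q(x)-\tau_jx_1\big),\qquad v^j=\tau_je_1-\nabla q(x^j)$$
satisfy $\langle x^j-x^{j-1},v^j-v^{j-1}\rangle>0$ for $j=1,\dots,N$. Note that $v^j$ is normal to $P$ at $x^j$. The next lemma connects the two notions.

**Lemma 3.3.** *Let $g\ge0$ be convex and $P=\{g=0\}\neq\emptyset$. If $P$ has a sweep of length $N$, then $\chi(x_1+g)\ge N$. For $g=I_P$ the converse also holds.*

*Proof.* Given a sweep and a small $\eta>0$, put
$$q_\eta=\eta q-\tfrac23x_1,\qquad1/\lambda_j=\tfrac23-\eta\tau_j.$$
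The $\lambda_j$ increase with $j$ and tend to $3/2$ as $\eta\downarrow0$. Moreover,
$$\frac{\lambda_jq_\eta+x_1+g}{\lambda_j\eta}=q-\tau_jx_1+\frac{g}{\lambda_j\eta}.$$
Since $g/(\lambda_j\eta)\to I_P$, Lemma 3.1 shows that the minimizer $x^j_\eta$ tends to $x^j$. The corresponding subgradient is
$$p^j_\eta=-\lambda_j\nabla q_\eta(x_\eta^j)=e_1+\lambda_j\eta\big(\tau_je_1-\nabla q(x^j_\eta)\big).$$
Thus $(p_\eta^j-e_1)/\eta\to\frac32v^j$, and (8) holds for small $\eta$.

Conversely, given a chain for $x_1+I_P$, put $\tau_j=-1/\lambda_j$. Then $p^j=e_1+\lambda_jv^j$, and (8) reads
$$\lambda_j\langle v^j,x^j-x^{j-1}\rangle+\lambda_{j-1}\langle v^{j-1},x^{j-1}-x^j\rangle>0 .$$
Both inner products are non-negative by normality, so their unweighted sum is positive. $\square$

We close the section with the alternative on which the proof rests.

**Lemma 3.4.** *Let $\psi$ be finite and convex on a non-empty open convex set $U\subset\mathbb{R}^k$. Let $a_1,\dots,a_k$ be a basis and $N\ge1$. Then at least one of the following holds:*

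i) *$\psi$ is affine on a non-empty open subset of $U$;*

ii) *for some $u\in U$ and $a\in\{a_1,\dots,a_k\}$ there are $t_0<\dots<t_N$, with $u+t_ja\in U$, at which the right derivatives $m_j$ of $t\mapsto\psi(u+ta)$ satisfy $m_0<\dots<m_N$.*

*Proof.* Let $G=2kN$. Consider a grid $u^0+\eta\sum_il_ia_i$, $l_i\in\{1,\dots,G\}$, so small that each grid point $u$ and its neighbors $u\pm\eta a_i$ lie in $U$. Call $u$ *$i$-bent* if
$$\psi(u+\eta a_i)+\psi(u-\eta a_i)>2\psi(u).$$

Suppose some $u$ is not $i$-bent for any $i$. An affine function supporting $\psi$ at $u$ then agrees with $\psi$ at all the points $u\pm\eta a_i$. By convexity it agrees with $\psi$ on their convex hull, which gives i).

Otherwise, for some $i$ at least $G^k/k$ grid points are $i$-bent. Hence some grid line parallel to $a_i$ contains $2N$ of them. Taking every second one, we obtain $N$ segments with disjoint interiors on each of which $\psi$ is not affine. Their left endpoints and the last right endpoint give ii). $\square$

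## 4 Existence of Long Chains.

In this section we prove that every nondegenerate convex function on $\mathbb{R}^n$ has a chain of length $2^{n-1}$. From now on,
$$N=2^{n-1}.$$
We begin with the orthant. The construction is a variant of those in [10, 7].

**Lemma 4.1.** *$\mathbb{R}^n_+$ has a sweep of length $N$.*

*Proof.* For a parameter $\tau$, define the affine functions
$$s_1=-\tau,\qquad s_2(x)=x_1-2^{n-2},\qquad s_{i+1}(x)=s_i(x)+2x_i-2^{n-i-1}\quad(2\le i<n).\tag{9}$$
Put $y_i=x_i+s_i$. Then $y=Lx+c-\tau e_1$, where $L$ is unit lower triangular. The system $x,y\ge0$, $\langle x,y\rangle=0$ is solved recursively by $x_i=s_i^-$, $y_i=s_i^+$. Let $s_i[\tau]$ be the value of $s_i$ at this solution. Then
$$s_2[\tau]=\tau^+-2^{n-2},\qquad s_{i+1}[\tau]=|s_i[\tau]|-2^{n-i-1}.\tag{10}$$

Take $\tau_j=j-\frac12$ for $j=0,\dots,N$. No $s_i[\tau_j]$ vanishes: for $j\ge1$ these numbers lie in $\frac12+\mathbb{Z}$, while $s_1[\tau_0]=\frac12$ and $|s_i[\tau_0]|=2^{n-i}$ for $i\ge2$.

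We claim that for each $j\in\{0,\dots,N-1\}$ there is an index $i$, with $i\ge2$ if $j\ge1$, such that
$$s_i[j-\tfrac12]=-s_i[j+\tfrac12]=\pm\tfrac12.\tag{11}$$
For $j=0$ take $i=1$. For $j\ge1$, the numbers $s_i[j]$ are integers and $|s_2[j]|<2^{n-2}$. By (10), $0<|s_i[j]|<2^{n-i}$ implies $|s_{i+1}[j]|<2^{n-i-1}$. Hence some $s_i[j]$ with $i\ge2$ vanishes; take the first. The earlier ones have modulus at least $1$ and are $1$-Lipschitz in $\tau$, so they keep their signs on $[j-\frac12,j+\frac12]$. On that interval $s_i[\tau]=\pm(\tau-j)$, which proves (11).

Now let $D=\mathrm{diag}(1,\eta,\dots,\eta^{n-1})$ and $q(x)=\frac12\langle D(Lx+c),Lx+c\rangle$. Then
$$D^{-1}\big(\nabla q(x)-\tau e_1\big)=(D^{-1}L^TD)(Lx+c)-\tau e_1,$$
and $D^{-1}L^TD\to I$ as $\eta\downarrow0$. So the optimality conditions for minimizing $q-\tau_jx_1$ over $\mathbb{R}^n_+$ are a small perturbation of the system above. At each $\tau_j$ that system has a strictly complementary solution, and all principal submatrices of $L$ are non-singular. Therefore, for small $\eta$, the minimizer $x^j$ has the same support as that solution, and $v^j$ is zero on this support and negative off it. By (11), consecutive supports differ, so
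$$\langle x^j-x^{j-1},v^j-v^{j-1}\rangle=-\langle x^j,v^{j-1}\rangle-\langle x^{j-1},v^j\rangle>0.\qquad\square$$

In the next proposition we pass from the orthant to general convex sets, one coordinate at a time.

**Proposition 4.2.** *Every closed convex set in $\mathbb{R}^n$ that has non-empty interior and contains no line has a sweep of length $N$.*

*Proof.* We prove by induction on $k\le n$ that the assertion holds for $P=Q\times\mathbb{R}_+^{n-k}$, where $Q\subset\mathbb{R}^k$ is closed and convex, has interior, and contains no line.

Let $k=1$. Sweeps are preserved by invertible affine changes of $x_1$, after reversing the order of the $\tau_j$ if necessary. So we may assume $[0,R]\subset Q\subset\mathbb{R}_+$, with $R$ as large as we wish. The sweep of Lemma 4.1 is then a sweep of $P$.

Let $k\ge2$. By Lemma 3.3 it suffices to prove $\chi(x_1+I_P)\ge N$. Write points of $\mathbb{R}^k$ as $(u,w)$ with $w\in\mathbb{R}$. Since $Q$ contains no line, after a change of sign of $w$ we may assume that $(0,-1)$ is not a recession direction of $Q$. Then
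$$\psi(u)=\min\{w:(u,w)\in Q\}$$
is finite and convex on the projection $U$ of the interior of $Q$. Apply Lemma 3.4 to $\psi$, with a basis of $\mathbb{R}^{k-1}$ whose vectors all have first coordinate $1$.

*Case i).* After subtracting an affine function of $u$ from $w$, which does not change $x_1$, we have $\psi=0$ on an open set. Then $Q\subset\{w\ge0\}$, and $Q'=\{u:(u,0)\in Q\}$ has interior and contains no line. Put
$$Q_\eta=\{(u,w):(u,\eta w)\in Q\}.$$
As $\eta\downarrow0$, every limit of points of $Q_\eta$ lies in $Q'\times\mathbb{R}_+$. Conversely, fix $(u^0,w^0)\in Q$ with $w^0>0$. For $(u,w)\in Q'\times\mathbb{R}_+$ and $\theta=\eta w/w^0\le1$, the point $((1-\theta)u+\theta u^0,w)$ lies in $Q_\eta$ and tends to $(u,w)$.

Thus affine substitutions of $x_1+I_P$ epi-converge to $x_1+I_{P'}$, where $P'=Q'\times\mathbb{R}_+^{n-k+1}$. The induction hypothesis and Lemmas 3.2 and 3.3 finish this case.

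*Case ii).* The plane $V=\{(u+ta,w,e):t,w\in\mathbb{R}\}$ meets the interior of $P$. On $V$, the function $x_1+I_P$ equals $t+I_Z(t,w)$ up to a constant, for a planar convex set $Z$. The vector $(m_j,-1)$ is normal to $Z$ at $z^j=(t_j,w_j)$, where $w_j=\psi(u+t_ja)$. Put
$$q(t,w)=w+\tfrac\eta2(t^2+w^2),\qquad\tau_j=\eta t_j+(1+\eta w_j)m_j .$$
Then $v^j=\tau_je_1-\nabla q(z^j)=(1+\eta w_j)(m_j,-1)$, so $z^j$ minimizes $q-\tau_jt$ over $Z$ when $\eta>0$ is small. As $\eta\downarrow0$, we have $\tau_j\to m_j$ and
$$\langle z^j-z^{j-1},v^j-v^{j-1}\rangle\to(t_j-t_{j-1})(m_j-m_{j-1})>0 .$$
Hence $Z$ has a sweep of length $N$. Lemmas 3.3 and 3.2 iii) complete the proof. $\square$

One more use of the alternative gives the result for functions.

**Theorem 4.3.** *Let $f$ be a convex function on $\mathbb{R}^n$ that takes at least two values on the interior of its domain. Suppose there is no line on which $f$ is finite and affine. Then $\chi(f)\ge2^{n-1}$.*

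*Proof.* The function $f$ is locally Lipschitz and non-constant on the interior of its domain. So it is differentiable at some interior point $u^0$ with $\nabla f(u^0)\ne0$. Choose a basis with $\langle\nabla f(u^0),a_i\rangle=3/2$ for all $i$. On a small open ball $U$ around $u^0$, all subgradients $p$ satisfy $1<\langle p,a_i\rangle<2$. Apply Lemma 3.4 on $U$.

In case i), $f$ agrees on an open set with a non-constant affine function, which we take as the coordinate $x_1$. Then $g=f-x_1\ge0$, and $P=\{g=0\}$ has interior and contains no line. Proposition 4.2 and Lemma 3.3 give the result.

In case ii), we have $1<m_0<\dots<m_N<2$. Put $q(t)=\frac\eta2t^2-t$ and $\lambda_j=m_j/(1-\eta t_j)$. For small $\eta>0$ the $\lambda_j$ increase and lie in $(1,2)$, and $-\lambda_jq'(t_j)=m_j$. This is a chain of length $N$ for $t\mapsto f(u+ta)$, and Lemma 3.2 iii) applies. $\square$

## 5 The Lower Bound.

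In this section we apply Theorem 4.3 to a large-scale limit of the barrier. Fix a coercive barrier $h$ with minimum value $0$. Constants may depend on $h$ and $n$.

The scale must be chosen with some care, because a steep barrier may converge to an indicator function, which has no chains. Define
$$K_w=\{h\le w\},\qquad\sigma(w)=\max_{x\in K_w}\langle e,x\rangle,\qquad\Delta(w)=\sigma(2w)-\sigma(w).$$
The function $\sigma$ is positive, concave, and unbounded on $[0,\infty)$, hence strictly increasing. By (6), $\sigma(w)=O(w)$ for $w\ge1$.

Call a power of two $W\ge2$ a *record* if $W\Delta(W)\ge w\Delta(w)$ for $w=1,2,4,\dots,W$. Since $\sum_j\Delta(2^j)=\infty$, the numbers $2^j\Delta(2^j)$ are unbounded, so there are infinitely many records. Every record satisfies
$$\Delta(W/2)\le2\Delta(W),\qquad\Delta(W)\ge\Delta(1)/W.\tag{12}$$
The next proposition constructs the hard problems.

**Proposition 5.1.** *Every sequence of records tending to infinity has a subsequence, and a constant $C$, with the following property. For each $W$ in the subsequence there is an LMCP, with $M$ symmetric and solution $x^*$, such that*
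$$\frac{1}{CW}I\preceq M\preceq CW^5I,\qquad\|b\|\le CW^6,\qquad\|x^*\|\le C\sigma(2W),\tag{13}$$
*and there are $1\le\lambda_0<\dots<\lambda_N\le2$ with*
$$\rho\big(x(\lambda_{j-1}),x(\lambda_j)\big)\ge\log W-C,\qquad j=1,\dots,N.\tag{14}$$

*Proof.* For a record $W$, define
$$\zeta_W(x)=\frac{\langle e,x\rangle-\sigma(W/2)}{\Delta(W/2)+\Delta(W)},\qquad S_W=K_{2W}\cap\{\zeta_W\ge0\}.$$
Then $\zeta_W\le1$ on $K_{2W}$, with equality at some point $x^+_W$. By (12), $\zeta_W\le2/3$ on $K_W$. Also, $\zeta_W$ vanishes at some $x^-_W\in K_{W/2}$.

Fix a ball $B_0\subset K_1$. By (12), $\zeta_W\ge-C_1W^2$ on $B_0$ for a constant $C_1$. Hence $S_W$ contains $(1-\theta)x_W^++\theta B_0$ for $\theta=1/(1+C_1W^2)$. Moreover, $S_W\subset\sigma(2W)\mathbb{B}$. By John's ellipsoid theorem there is an affine map $A_W(z)=c_W+T_Wz$ with
$$A_W(\mathbb{B})\subset S_W\subset A_W(n\mathbb{B}).$$
The two bounds on $S_W$ give
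$$\|c_W\|,\ \|T_W\|\le\sigma(2W)=O(W),\qquad\|T_W^{-1}\|=O(W^2).\tag{15}$$

Put $f_W=W^{-1}h\circ A_W$. On $\mathbb{B}$ we have $0\le f_W\le2$ and $0\le\zeta_W\circ A_W\le1$. Along a subsequence, therefore, $f_W\to f$, the affine functions $\zeta_W\circ A_W$ converge to an affine function $\zeta$, and $A_W^{-1}x_W^\pm\to z^\pm$. The definition of epi-convergence gives
$$f\ge0,\qquad f\le2\text{ on }\mathbb{B}\cup\{z^+\},\qquad f(z^-)\le\tfrac12,\qquad\zeta(z^-)=0,\qquad\zeta(z^+)=1,$$
and
$$f(z)<1\ \Rightarrow\ \zeta(z)\le\tfrac23,\qquad\qquad f(z)<2,\ \zeta(z)>0\ \Rightarrow\ \|z\|\le n.\tag{16}$$

We check the hypotheses of Theorem 4.3. For small $\theta>0$, both points $(1-\theta)z^\pm$ are interior to $\operatorname{dom}f$. Convexity gives $f((1-\theta)z^-)<1$, while (16) gives $f((1-\theta)z^+)\ge1$.

Suppose next that $f$ is finite and affine on a line with direction $u\neq0$. As $f\ge0$, it is constant on that line, hence on all parallel lines [13, Corollary 8.6.1]. The first implication in (16), applied to $z^-+\mathbb{R}u$, shows that $\zeta$ is constant in the direction $u$. The second, applied to $\frac12(z^-+z^+)+\mathbb{R}u$, then places a whole line in $n\mathbb{B}$, which is impossible.

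So $f$ has a chain $q,\lambda_0,\dots,\lambda_N$. By Lemma 3.2 ii), for large $W$ in the subsequence this is a chain for $f_W$, with all products in (8) at least a constant $c>0$. Define the LMCP by
$$Mx+b=\nabla q_W(x),\qquad q_W=W\,q\circ A_W^{-1}.$$
Its central point $x(\lambda)$ minimizes $\lambda q_W+h=W(\lambda q+f_W)\circ A_W^{-1}$. Hence $E(x(\lambda_{j-1}),x(\lambda_j))\ge cW$, and Lemma 2.2 gives (14).

Finally,
$$M=WT_W^{-T}(\nabla^2q)T_W^{-1},\qquad b=WT_W^{-T}\nabla q(-T_W^{-1}c_W),$$
so (15) gives the bounds on $M$ and $b$. The solution $x^*$ minimizes $q_W$ over $\mathbb{R}^n_+$, which contains $c_W$. Thus $A_W^{-1}x^*$ lies in the fixed bounded set $\{q\le q(0)\}$, and (15) bounds $\|x^*\|$. $\square$

We can now bound the cost of one doubling for all large $d$.

**Theorem 5.2.** *For every coercive barrier $h$ on $\mathbb{R}^n_{++}$,*
$$\liminf_{d\to\infty}\frac{\Lambda_h(d)}{\log d}\ge2^{n-1}.$$
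*This remains true if only symmetric positive definite matrices are allowed in the definition of $\Lambda_h$.*

*Proof.* For large $d$, let $w_0$ be the largest power of two not exceeding $d/\log d$, and let $W$ be the first record greater than $w_0$. Then $W>d/\log d$. For powers of two $w_0\le w<W$, the absence of intermediate records gives $w\Delta(w)\le w_0\sigma(2w_0)$. Summing $\Delta(w)$ over these $w$ yields $\sigma(W)\le3\sigma(2w_0)$. By concavity,
$$\sigma(2W)\le6\sigma(2w_0)=O(d/\log d).$$

Take a sequence $d\to\infty$ that realizes the lower limit, and apply Proposition 5.1 to the corresponding records. Along the resulting subsequence we eventually have $\|x^*\|\le d$. Then (14) gives $\Lambda_h(d)\ge N(\log d-\log\log d-C)$. $\square$

The next theorem shows that an algorithm cannot avoid this length by cutting corners within the neighborhood or by stopping early.

**Theorem 5.3.** *For every coercive barrier $h$ on $\mathbb{R}^n_{++}$ there are a constant $C$ and arbitrarily large $d$ with the following property. There is an LMCP with $M$ symmetric and*
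$$d^{-7}I\preceq M\preceq I,\qquad\|b\|\le1,\qquad\|x^*\|\le d,$$
*on which, for each $\beta\in(0,1)$, every $\beta$-trajectory ending at a $d^{-7}$-solution has length at least*
$$2^{n-1}\Big(\log d-C-\frac{3}{\sqrt{1-\beta}}\Big).$$

*Proof.* Take the problems of Proposition 5.1. Put $d=C_2W\ge3$ for a large constant $C_2$, and divide $M$ and $b$ by $d^6$. By (13), the stated bounds on the data hold. The path is only reparametrized: the points in (14) now correspond to $\mu_j=d^6\lambda_j\le2d^6$.

Given a trajectory, let $s_j$ be the first time at which $\lambda(s)=\mu_j$, or $s_j=1$ if there is none. Then $s_0\le\dots\le s_N$. Fix $j$, and write $x=\gamma(s_j)$, $\lambda=\lambda(s_j)$, $z=x(\mu_j)$. By (5),
$$E(x,z)=-\langle\lambda F(x)+\nabla h(x),z-x\rangle-(\mu_j-\lambda)\langle F(x),z-x\rangle-\mu_j\langle M(z-x),z-x\rangle.$$
By (7) and (3), the first term is at most $\beta(E(x,z)+1)$.

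If $\lambda=\mu_j$, the sum of the other two terms is non-positive. Otherwise $\lambda<\mu_j$ and $x$ is a $d^{-7}$-solution. With $t=\|z-x\|$, this gives $\langle F(x),z-x\rangle\ge-d^{-7}(1+t)$. The sum of the other two terms is then at most
$$\mu_jd^{-7}(1+t-t^2)\le\frac{5}{2d}\le1 .$$

In both cases $E(x,z)\le2/(1-\beta)$, so $\rho(x,z)\le\sqrt{2/(1-\beta)}$ by Lemma 2.2. To finish, apply the triangle inequality and (14) on each interval $[s_{j-1},s_j]$, and add. $\square$

For $\epsilon=d^{-7}$ we have $\log(d/\epsilon)=8\log d$. Letting $d\to\infty$ in Theorem 5.3 gives the following consequence.

**Corollary 5.4.** *Consider a short-step method with step radius $\alpha$ that uses one coercive barrier in each dimension. Suppose it finds an $\epsilon$-solution within $c(n)\log(d/\epsilon)+c'(n)$ iterations whenever $\|M\|,\|b\|\le1$ and a solution of norm at most $d$ exists. Then*
$$c(n)\ge\frac{2^{n-4}}{-\log(1-\alpha)}.$$

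## 6 The Log-Linear Barrier and Other Separable Barriers.

In this section we show that Theorem 5.2 is sharp within a factor $n$. We then give an explicit example for separable barriers.

The first proof counts intersections with Bézout's theorem, an idea used for the curvature of the central path by Dedieu, Malajovich, and Shub [5].

**Theorem 6.1.** *For $h(x)=\sum_i(x_i-\log x_i)$ and every $d>0$,*
$$\Lambda_h(d)\le n2^{n-1}\log\big(4n+4\sqrt n\,d\big).$$

*Proof.* Put $R=n+\sqrt n\,d$ and $\theta=1/\lambda$. The path equations are
$$x_i\big(F_i(x)+\theta\big)=\theta,\qquad i=1,\dots,n.\tag{17}$$
Monotonicity gives $\langle F(x),x-x^*\rangle\ge0$, where $x^*$ is a solution of norm at most $d$. Substituting (17), we obtain $\langle e,x\rangle\le n+\langle e,x^*\rangle\le R$.

Let $x,x'$ be path points whose parameters satisfy $1/2\le\theta'/\theta\le2$. Expanding $\langle F(x)-F(x'),x-x'\rangle\ge0$ gives
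$$\theta\sum_i\frac{x_i'}{x_i}+\theta'\sum_i\frac{x_i}{x_i'}\le n(\theta+\theta')+|\theta-\theta'|R .$$
Hence $x_i'/x_i\le3n+R\le4R$. During one doubling, each $\log x_i$ therefore stays in an interval of length $\log(4R)$.

Fix $i$ and a regular value $c$ of $\theta\mapsto x_i$. Add the equation $x_i=c$ to (17), and substitute it in the $i$-th equation. We get $n-1$ quadratic and two linear equations in $(x,\theta)$. On the path, the Jacobian of (17) in $x$ is the non-singular matrix $X(M+\theta X^{-2})$. Since $dx_i/d\theta\ne0$, each path point with $x_i=c$ is a non-singular solution of the enlarged system. By Bézout's theorem there are at most $2^{n-1}$ such points.

Almost every $c$ is a regular value. So the total variation of $\log x_i$ during the doubling is at most $2^{n-1}\log(4R)$. Since $\|u\|_x\le\sum_i|u_i|/x_i$, summing over $i$ ends the proof. $\square$

The compactness argument of Section 5 does not say how large $d$ must be. For separable barriers, exponential length already occurs when $\log d=O(n)$. We normalize the minimizer to $e$ by a diagonal scaling.

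**Proposition 6.2.** *Let $n\ge2$, and let $h(x)=\sum_i\phi_i(x_i)$ be a barrier with minimizer $e$. There is an LMCP, with rational entries of $O(n)$ bits and a solution of norm at most $512n^24^n$, whose central path has length at least $2^{n-1}$ before it reaches a $\frac14$-solution.*

*Proof.* Put $a=16n$ and $\Gamma=2aN$. Number the coordinates so that $\phi_1'(\Gamma)\ge\phi_i'(\Gamma)$ for all $i$. With $s_i$ as in (9), define
$$u_1=\frac{x_1-\Gamma}{a\Gamma},\qquad F_1(x)=\frac{u_1}{2N}-1,\qquad u_i=\frac{x_i}{a},\qquad F_i(x)=x_i+a\,s_i(u)\quad(i\ge2).$$
The matrix is $DLD$, where $L$ is as in Lemma 4.1 and now $D=\mathrm{diag}(1/\Gamma,1,\dots,1)$. It is positive semi-definite, because $\langle Lv,v\rangle=v_1^2+v_1t+t^2$ with $t=\sum_{i\ge2}v_i$. The point $(\Gamma+\Gamma^2)e_1$ is a solution.

Along the path, $x_1$ increases continuously from $1$ towards $\Gamma+\Gamma^2$. As long as $u_1\le N$ we have $F_1\le-1/2$, so no $\frac14$-solution has been reached. When $0\le u_1\le N$, equation (5) gives
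$$\phi_i'(\Gamma)\le\phi_1'(x_1)=-\lambda F_1\le\lambda .$$

At such a path point, let $i\ge2$ and suppose $|s_i(u)|\le2N$. If $x_i\le1$, then $F_i\ge0$ by (5), so $a\,s_i(u)^-\le x_i$. If $x_i>1$, then $F_i<0$, so $x_i<a\,s_i(u)^-\le\Gamma$, and therefore $F_i=-\phi_i'(x_i)/\lambda\ge-1$. In both cases
$$|x_i-a\,s_i(u)^-|\le1 .$$
Since $|s_i[u_1]|\le N/2$, induction with (9) and (10) gives $|s_i(u)-s_i[u_1]|\le2(i-2)/a\le1/8$ for all $i\geq2$.

Let $1\le j<N$. By (11), as $u_1$ goes from $j-\frac12$ to $j+\frac12$, some $x_i$ moves between a value at most $1$ and a value at least $3a/8-1\ge11$. Also $\phi_i''(t)\ge t^{-2}$, because the open unit ball of the local norm lies in the domain. The length is therefore at least $(N-1)\log11\ge N$. $\square$

## 7 Conclusions.

The growth with the size of the solution that Sicre and Svaiter found for the log-quadratic barrier cannot be removed by another self-concordant barrier whose path exists for all solvable problems. In fixed dimension, the length of one doubling can be reduced to order $\log d$, and the best coefficient satisfies
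$$2^{n-1}\le\inf_{h\ \mathrm{coercive}}\ \liminf_{d\to\infty}\frac{\Lambda_h(d)}{\log d}\le n2^{n-1}.$$

Our iteration bounds concern short steps along the path of a fixed barrier. They do not cover long steps, or methods that change the barrier during the run, such as the hybrid methods of [15, 9]. For non-separable barriers we have no estimate of the constant in Theorem 5.3, so a bound such as $\mathrm{poly}(n)\log^2(d/\epsilon)$ is not excluded. Deciding this, and closing the factor $n$, remain open.

## 8 Appendix

*Proof of Proposition 2.1.* For the solvable problem $M=0$, $b=0$, equation (5) says that $h$ has a minimizer.

Conversely, let $h$ be coercive, let $x^*$ solve (1), and fix $\lambda>0$. For $\eta\in(0,1]$, the operator $\lambda F+\eta I+\partial h$ is maximal monotone and strongly monotone, so it has a zero $x_\eta$. Put $z=x^*+te$, where $t>0$ and $\lambda t\|Me\|\le c/2$, with $c$ from (6). By monotonicity of $F$ and convexity of $h$,
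$$0=\langle\lambda F(x_\eta)+\eta x_\eta+\nabla h(x_\eta),x_\eta-z\rangle\ge\lambda\langle F(z),x_\eta-z\rangle-\tfrac14\|z\|^2+h(x_\eta)-h(z).$$
Since $F(x^*)\ge0$, we have $\lambda\langle F(z),x_\eta\rangle\ge-\frac c2\|x_\eta\|$. Thus $h(x_\eta)-\frac c2\|x_\eta\|$ is bounded above. By (6), the points $x_\eta$ stay in a sublevel set of $h$, which is a compact subset of $\mathbb{R}^n_{++}$. Any accumulation point as $\eta\downarrow0$ solves (5). $\square$
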